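# The Sharp Global Convergence Rate of the Fixed Point Iteration for Bounded Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lagged diffusivity fixed point iteration for bounded variation denoising, with regularization parameter $\alpha$, smoothing parameter $\beta>0$, and a bounded operator $L$ in place of the gradient. Let $\kappa\ge1$ bound $\alpha\|L\|^2/\beta$, and let $\Lambda\ge2$ bound $(1+|Lu_*|^2/\beta^2)^{1/2}$, where $u_*$ is the minimizer. We prove that, from every initial guess, the error in the functional is reduced by a fixed factor within $O(\min\{\kappa,\Lambda^2,\kappa^{2/3}+\Lambda\})$ steps. In the class of all bounded operators, the resulting linear rate is optimal up to absolute constants for every such pair $(\kappa,\Lambda)$. For forward differences of mesh size $h$, uniformly bounded data and fixed $\alpha,\beta$, the guaranteed number of steps drops from $O(h^{-2})$ to $O(h^{-4/3})$, and this exponent is best possible. For fixed data, fixed $\alpha$ and a fixed operator that is bounded into $L^\infty$, a cascadic choice of $\beta$ replaces the order $\beta^{-1}$ by $\beta^{-2/3}$.

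**Key words.** Bounded variation regularization, lagged diffusivity, convergence rates, lower bounds, cascadic methods

## 1. Introduction

In *image denoising* one looks for a piecewise smooth function on a bounded domain $\Omega\subset\mathbb R^d$ which is close to a noisy observation $z$. *Bounded variation regularization* [13] selects this function by penalizing its total variation. For computations the penalty is smoothed, and the gradient is replaced by a bounded linear operator $L:H\to L^2(\Omega)^d$. This leads to the functional

$$
f(u)=\frac12\|u-z\|^2+\alpha\int_\Omega\sqrt{|Lu|^2+\beta^2},\qquad \alpha,\beta>0. \tag{1.1}
$$

Here $H$ is a real Hilbert space with norm $\|\cdot\|$, typically $L^2(\Omega)$ or a space of pixel images, and $z\in H$. The functional is continuous and strongly convex, so it has a unique minimizer $u_*$. The *lagged diffusivity fixed point iteration* of Vogel and Oman [16] determines $u_{n+1}$ from the linear equation

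$$
u_{n+1}+\alpha L^\star\left(\frac{Lu_{n+1}}{\sqrt{|Lu_n|^2+\beta^2}}\right)=z. \tag{1.2}
$$

We measure its error by $E(u)=f(u)-f(u_*)$ and write $E_n=E(u_n)$. The difficulty of the problem is described by two numbers $\kappa\in(0,\infty)$ and $\Lambda\in[1,\infty]$ with

$$
\frac\alpha\beta\|L\|^2\le\kappa,\qquad \sqrt{1+|Lu_*|^2/\beta^2}\le\Lambda\quad\text{almost everywhere}. \tag{1.3}
$$

For convergence in finite dimensions, and for asymptotic rates expressed through eigenvalues at the minimizer, see [2, 8, 11]. Sublinear non-asymptotic bounds are given in [1]. In $L^2(\Omega)$, Dobson and Scherzer [7] obtained convergence under restrictions on the parameters. Radmoser, Scherzer and Schöberl [12, Theorem 2.2 and Lemma 4.2] removed these restrictions and showed that

$$
E_{n+1}\le\frac{\kappa}{1+\kappa}E_n. \tag{1.4}
$$

A second type of global estimate comes from the analysis of Kačanov's method by Diening, Fornasier, Tomasi and Wank [6] and by Heid and Süli [9]. There the number of steps is governed by the quotient of the diffusivity and the derivative of the flux. For (1.1), evaluated at the minimizer, this quotient is $1+|Lu_*|^2/\beta^2$. The two approaches thus lead to the orders $\kappa$ and $\Lambda^2$. On a grid of size $h$, both are of order $h^{-2}$ as soon as the minimizer has an edge.

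In this paper we show that the correct quantity is

$$
N=N(\kappa,\Lambda):=\min\{\kappa,\ \Lambda^2,\ \kappa^{2/3}+\Lambda\}. \tag{1.5}
$$

For $\kappa\ge1$ we prove that $E_n\le4e^{-n/(4N)}E_0$ for all data, all initial guesses and all $n$. Conversely, for all $\kappa\ge1$ and $\Lambda\ge2$ we construct a problem satisfying (1.3) with $E_n\ge ce^{-Cn/N}E_0>0$ for all $n$, where $c,C>0$ are absolute constants. There are four regimes:

$$
N\asymp\begin{cases}\Lambda^2,&\Lambda\le\kappa^{1/3},\\ \kappa^{2/3},&\kappa^{1/3}\le\Lambda\le\kappa^{2/3},\\ \Lambda,&\kappa^{2/3}\le\Lambda\le\kappa,\\ \kappa,&\kappa\le\Lambda.\end{cases}
$$

The upper bound improves on the earlier ones in the two middle regimes. For fixed $\alpha,\beta$, bounded images whose minimizers have edges fall into the second regime on fine grids. The results concern the iteration (1.2) itself. Other methods obey other bounds; accelerated gradient descent, for instance, has the order $\sqrt\kappa$ [10].

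The upper bound uses a relative entropy between the weights at the iterate and at the minimizer. Such potentials are classical in alternating minimization [4], and Straszak and Vishnoi [14] used one for a damped reweighted least squares method with small step size. Here there is no damping. We absorb the resulting remainder into the decrease of $f$, and we bound the entropy by $2\kappa^{2/3}E$. For the lower bound we prescribe the iterates first and then construct a problem that generates them, an idea familiar from performance estimation [5, 15].

Section 2 contains the upper bound and Section 3 its optimality. Finite differences are treated in Section 4. In Section 5 we derive a stopping criterion and count the steps of a cascadic algorithm.

## 2. Global Convergence of the Fixed Point Iteration

Substituting $u=\sqrt{\alpha\beta}\,\tilde u$, $z=\sqrt{\alpha\beta}\,\tilde z$ and $L=\sqrt{\beta/\alpha}\,\tilde L$ turns $f$ into $\alpha\beta$ times a functional of the same form with both parameters equal to one. The substitution respects (1.2) and (1.3). In Sections 2 and 3 we therefore take $\alpha=\beta=1$, except in the statements of the theorems.

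We write $\|\cdot\|_p$ for the norm of $L^p$ and set

$$
X(u)=(Lu,1),\qquad s(u)=|X(u)|,\qquad s_n=s(u_n),\qquad \sigma=s(u_*),\qquad r_n=\frac{s_{n+1}}{s_n}.
$$

The functions $s(u)$ belong to $L^2(\Omega)$ and are at least $1$, so all integrals below are finite. By the triangle inequality,

$$
|s(u)-\sigma|\le|L(u-u_*)|,\qquad \|s(u)-\sigma\|_2^2\le\kappa\|u-u_*\|^2. \tag{2.1}
$$

**Lemma 2.1.** *For every $v\in H$,*

$$
f(u_{n+1})-f(v)+\frac12\|u_{n+1}-v\|^2\le\int_\Omega\big(s(v)-s_{n+1}\big)(r_n-1). \tag{2.2}
$$

*In particular,*

$$
\int_\Omega s_n(r_n-1)^2\le E_n-E_{n+1} \tag{2.3}
$$

*and*

$$
E_{n+1}\le\frac\kappa2\,(E_n-E_{n+1}). \tag{2.4}
$$

*Proof.* We test (1.2) with $u_{n+1}-v$. The last component of $X(v)-X(u_{n+1})$ vanishes, so

$$
\begin{aligned}
\tfrac12\|u_{n+1}-z\|^2-\tfrac12\|v-z\|^2+\tfrac12\|u_{n+1}-v\|^2
&=\langle u_{n+1}-z,u_{n+1}-v\rangle\\
&=\int_\Omega\frac{X(u_{n+1})\cdot\big(X(v)-X(u_{n+1})\big)}{s_n}\\
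&\le\int_\Omega r_n\big(s(v)-s_{n+1}\big).
\end{aligned}
$$

Adding $\int_\Omega(s_{n+1}-s(v))$ gives (2.2). The choice $v=u_n$ gives (2.3). For $v=u_*$, Young's inequality and (2.1) bound the right hand side of (2.2) by

$$
\frac12\|u_{n+1}-u_*\|^2+\frac\kappa2\|r_n-1\|_2^2 .
$$

Since $s_n\ge1$, (2.4) now follows from (2.3). □

Estimate (2.4) is of the same order as (1.4). To go further we introduce the relative entropy

$$
V(u)=\int_\Omega\sigma\,\varphi\!\left(\frac{s(u)}\sigma\right),\qquad \varphi(t)=t-1-\log t\ge0.
$$

From $\log t\ge1-1/t$ we obtain

$$
\varphi(t)\le\frac{(t-1)^2}{t}. \tag{2.5}
$$

**Lemma 2.2.** *Let $\lambda<\infty$ and $\sigma\le\lambda s_{n+1}$ almost everywhere. Then*

$$
E_{n+1}\le V(u_n)-V(u_{n+1})+\lambda\,(E_n-E_{n+1}).
$$

*Proof.* We have $V(u_n)-V(u_{n+1})=\int_\Omega(s_n-s_{n+1}+\sigma\log r_n)$ and

$$
(\sigma-s_{n+1})(r_n-1)=(s_n-s_{n+1}+\sigma\log r_n)+\sigma\varphi(r_n)-s_n(r_n-1)^2 .
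$$

By (2.5),

$$
\sigma\varphi(r_n)\le\frac{\sigma}{s_{n+1}}\,s_n(r_n-1)^2\le\lambda s_n(r_n-1)^2 .
$$

It remains to apply (2.2) with $v=u_*$, and then (2.3). □

The next lemma is the source of the exponent $2/3$. It combines the convexity of the least-squares term with that of the penalty.

**Lemma 2.3.** *For every $u\in H$,*

$$
\frac12\|u-u_*\|^2\le E(u)\le\frac12\|u-u_*\|^2+2\|L(u-u_*)\|_1 \tag{2.6}
$$

*and*

$$
V(u)\le2\min\{\kappa^{2/3},\Lambda^2\}\,E(u). \tag{2.7}
$$

*Proof.* Abbreviate $X=X(u)$, $X_*=X(u_*)$ and $s=s(u)$. The optimality condition $u_*-z+L^\star(Lu_*/\sigma)=0$ yields

$$
E(u)=\frac12\|u-u_*\|^2+\int_\Omega\left(s-\sigma-\frac{X_*}{\sigma}\cdot(X-X_*)\right).
$$

The integrand is at most $2|X-X_*|$, and it equals $\frac s2|X/s-X_*/\sigma|^2$. This proves (2.6). Keeping only the last component of $X/s-X_*/\sigma$ and using (2.1), we find

$$
E(u)\ge\frac12\int_\Omega(s-\sigma)^2\left(\frac1\kappa+\frac1{s\sigma^2}\right). \tag{2.8}
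$$

By (2.5), $\sigma\varphi(s/\sigma)\le(s-\sigma)^2/s$. Hence $V(u)\le2\Lambda^2E(u)$ if $\Lambda<\infty$.

For the other bound we use the arithmetic–geometric mean inequality in the form

$$
\xi+\zeta\ge3\cdot2^{-2/3}\,\xi^{1/3}\zeta^{2/3}\qquad(\xi,\zeta\ge0). \tag{2.9}
$$

It shows that

$$
\varphi(t)=(t-1)^2\int_0^1\frac{\theta\,d\theta}{\theta t+1-\theta}
\le\frac{2^{2/3}}3\,\frac{(t-1)^2}{t^{1/3}}\int_0^1\frac{d\theta}{(1-\theta)^{2/3}}
=2^{2/3}\frac{(t-1)^2}{t^{1/3}} .
$$

A second application of (2.9), with $\xi=1/(s\sigma^2)$ and $\zeta=1/\kappa$, gives

$$
\sigma\varphi\!\left(\frac s\sigma\right)\le2^{2/3}\frac{(s-\sigma)^2}{(s\sigma^2)^{1/3}}
\le\frac{2^{4/3}}3\,\kappa^{2/3}(s-\sigma)^2\left(\frac1\kappa+\frac1{s\sigma^2}\right).
$$

Since $2^{4/3}<3$, (2.8) implies $V(u)\le2\kappa^{2/3}E(u)$. □

Suppose that $\sigma\le\lambda s_n$ for all $n\ge1$. Summing the estimate of Lemma 2.2 and using (2.7), we obtain

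$$
\sum_{k>n}E_k\le\Big(2\min\{\kappa^{2/3},\Lambda^2\}+\lambda\Big)E_n\qquad\text{for all }n\ge0. \tag{2.10}
$$

A bound of this kind implies linear convergence.

**Lemma 2.4.** *Let $M\ge1$, and let $\{E_n\}$ be a nonnegative, nonincreasing sequence with $\sum_{k>n}E_k\le ME_n$ for all $n\ge0$. Then $E_n\le4e^{-n/(M+1)}E_0$.*

*Proof.* Put $S_n=\sum_{k>n}E_k$ and $q=1+1/M$. Then $S_{n-1}=S_n+E_n\ge qS_n$, so $S_n\le Mq^{-n}E_0$. For $k=\lceil M\rceil$, monotonicity gives $E_{n+k}\le S_n/k\le q^{-n}E_0$. Thus $E_n\le q^{k-n}E_0$ for $n\ge k$, and the same bound is trivial for $n<k$. Finally, $q^k\le q^{M+1}\le4$ and $\log q\ge1/(M+1)$. □

We can now prove the main estimate.

**Theorem 2.5.** *(Convergence) Let $\alpha,\beta>0$, let $L:H\to L^2(\Omega)^d$ be bounded, and let $z\in H$. Assume (1.3) with $\kappa\ge1$, and define $N$ by (1.5). Then for every $u_0\in H$ and every $n\ge0$ the iterates of (1.2) satisfy*

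$$
\sum_{k>n}E_k\le3N\,E_n \tag{2.11}
$$

*and*

$$
\frac12\|u_n-u_*\|^2\le E_n\le4\exp\left(-\frac n{4N}\right)E_0 . \tag{2.12}
$$

*Proof.* Summation of (2.4) gives $\sum_{k>n}E_k\le\frac\kappa2E_n$. If $\Lambda<\infty$, then (2.10) holds with $\lambda=\Lambda$, because $s_n\ge1$. Its constant is at most $3\Lambda^2$ and at most $3(\kappa^{2/3}+\Lambda)$. This proves (2.11).

The sequence $\{E_n\}$ is nonincreasing by (2.3), and $N\ge1$. So (2.12) follows from Lemma 2.4 with $M=3N$ and from (2.6). □

## 3. Optimality of the Convergence Rate

In this section we show that the order of $N$ in (2.12) cannot be improved in any regime.

It suffices to give examples with a separable Hilbert space $H$ and a scalar-valued operator $L:H\to L^2(\Omega)$. Indeed, zero components can be appended to $L$. Moreover, if $J:H\to L^2(\Omega)$ is a linear isometry, then the problem with operator $LJ^\star$ and data $Jz$ is posed on all of $L^2(\Omega)$. It has the minimizer $Ju_*$ and the iterates $Ju_n$, with the same errors and the same bounds (1.3).

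The first two regimes are covered by a one-dimensional example.

**Lemma 3.1.** *Let $\kappa\ge1$, $\Lambda\ge2$ and $P=\min\{\Lambda^2,\kappa^{2/3}\}$. There are a problem satisfying (1.3) and an initial guess such that $E_n\ge\frac12e^{-20n/P}E_0>0$ for all $n$.*

*Proof.* Let $H\subset L^2(\Omega)$ consist of the constants, and let $Lu=\sqrt\kappa\,u$. Put $t=\min\{\Lambda,2\kappa^{1/3}\}\ge2$. Choose $u_*$ with $s(u_*)=t$ and set $z=(1+\kappa/t)u_*$. Then $u_*$ is the minimizer. The iteration map is $\Phi(u)=z/(1+\kappa/s(u))$, and

$$
\Phi'(u_*)=\frac{1-t^{-2}}{1+t/\kappa}\ge\exp\left(-\frac4{3t^2}-\frac t\kappa\right)>e^{-10/t^2},
$$

because $t/\kappa\le8/t^2$.

Hence there is a punctured neighborhood of $u_*$ on which $|\Phi(u)-u_*|\ge e^{-10/t^2}|u-u_*|$, and on which $E(u)/|u-u_*|^2$ varies by at most a factor of $2$. If $u_0\ne u_*$ is close enough to $u_*$, then by (2.3) and (2.6) all iterates stay in this neighborhood. Since $t^2\ge P$, the assertion follows. □

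The other two regimes cannot be reached by linearization. The inequality $\sigma^{-1}\le\kappa^{2/3}(\kappa^{-1}+\sigma^{-3})$ shows that

$$
\|v\|^2+\int_\Omega\frac{|Lv|^2}\sigma\le(1+\kappa^{2/3})\left(\|v\|^2+\int_\Omega\frac{|Lv|^2}{\sigma^3}\right).
$$

So at $u_*$ the operator inverted in (1.2) is at most $1+\kappa^{2/3}$ times the second variation of $f$.

We use a nonlinear effect instead. Rapid oscillation of the weights can keep $Lu_n$ small on a set where $Lu_*$ is large. In the example below, one small part of this set is released in each step. The growth of $Lu_n$ on the released parts sustains the oscillation on the rest.

We first construct the profile of this growth. For $0<m\le10^{-4}$ and $a\ge100$, set

$$
b=\sqrt{1+4a^2},\qquad w=\frac12\left(1+\frac1b\right),\qquad F=a(w+m),\qquad T(t)=\frac{F}{m+(1+t^2)^{-1/2}} .
$$

Then $a/2\le F\le a$, and $F$ increases with $a$.

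**Lemma 3.2.** *For every $m\in(0,10^{-4}]$ there are $a\in[100,2\cdot10^4]$ and an integer $\ell\ge0$ with the following properties. The sequence*

$$
t_k=a\quad(k\le-\ell),\qquad t_{k+1}=T(t_k)\quad(k\ge-\ell)
$$

*is nondecreasing and converges to a fixed point $t_*\le a/m$ of $T$. Its increments $\delta_k=t_{k+1}-t_k$ satisfy*

$$
\delta_0-\sum_{k<0}\delta_k-\sum_{k>0}2^{k/2}\delta_k\ge\frac a{10m}. \tag{3.1}
$$

*Proof.* For each $a\ge100$, the map $T$ is increasing on $[0,\infty)$, is bounded by $F/m$, and satisfies $T(a)>a$. Thus the iterates $\tau_k(a)=T^k(a)$ increase to a fixed point $t_*\le F/m$. This fixed point satisfies

$$
mt_*=F-\frac{t_*}{\sqrt{1+t_*^2}}>9 .
$$

Let $\ell$ be the largest index with $m\tau_\ell(100)\le9$. We have $\tau_1(100)\le2\cdot10^4$, and $T(t)$ increases with both $t$ and $a$. Induction therefore gives

$$
\tau_\ell(2\cdot10^4)\ge\tau_{\ell+1}(100)>9/m.
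$$

By continuity, some $a\in[100,2\cdot10^4]$ satisfies $\tau_\ell(a)=9/m$.

For this $a$ we have $t_0=9/m$ and $t_1\ge F/(m+1/t_0)=0.9F/m$. Consequently

$$
\delta_0\ge\frac{0.9F-9}m,\qquad\sum_{k<0}\delta_k\le\frac9m,\qquad\delta_1\le\frac{0.1F}m .
$$

For $t\ge t_1$ we have $T'(t)\le F/(mt)^2\le1/4$. Hence $\delta_{k+1}\le\delta_k/4$ for $k\ge1$, and $\sum_{k>0}2^{k/2}\delta_k\le3\delta_1$. The left hand side of (3.1) is therefore at least

$$
\frac{0.6F-18}m\ge\frac{0.3a-18}m\ge\frac a{10m}. \qquad □
$$

**Lemma 3.3.** *For every $m\in(0,10^{-4}]$ there are a problem satisfying (1.3) with $\kappa=2/m$ and $\Lambda=3\cdot10^4/m$, and an initial guess, such that*

$$
E_n\ge\frac12\|u_n-u_*\|^2\ge\frac{(1-3200m)^n}{1600}\,E_0>0\qquad\text{for all }n\ge0 .
$$

*Proof.* Take $a$, $\ell$, $t_k$ and $t_*$ from Lemma 3.2, and put $\rho=1-3200m\ge1/2$.

*Step 1: The prescribed iterates.* For $j,k\ge0$ let

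$$
\mu_j=\omega\rho^j,\qquad W_k=\sum_{j>k+\ell}\mu_j .
$$

For sufficiently small $\omega>0$ there are pairwise disjoint sets $A_j,B_k\subset\Omega$ with $|A_j|=\mu_j$ and $|B_k|=W_k/8$. All functions defined below vanish outside these sets. Let $\chi$ be the characteristic function of $\bigcup_jA_j$.

Define functions $\eta_n$, $n\ge0$, as follows. On $A_j$, the functions $\eta_n$ with $n+\ell<j$ are independent symmetric signs with respect to the normalized Lebesgue measure. In all other cases $\eta_n=0$. Thus $\int\eta_n^2=W_n$. Set $x_*=t_*\chi$ and, for $n\ge0$,

$$
x_n=\begin{cases}t_{n-j}+a\eta_n&\text{on }A_j,\\ 2a&\text{on }B_n,\\ -2a&\text{on }B_{n-1}\text{ if }n\ge1,\\ 0&\text{elsewhere,}\end{cases}
\qquad\qquad y_n=x_n-x_* .
$$

Since $T(t_*)=t_*$,

$$
\frac{x_*}{\sqrt{1+x_*^2}}+mx_*-F\chi=0. \tag{3.2}
$$

For $n\ge1$ consider the residuals

$$
q_n=\frac{x_n}{\sqrt{1+x_{n-1}^2}}+mx_n-F\chi. \tag{3.3}
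$$

On $A_j$ with $j<n+\ell$ we have $\eta_{n-1}=\eta_n=0$ and $x_n=T(x_{n-1})$, so $q_n=0$. On $A_j$ with $j\ge n+\ell$ we have $x_n=a(1+\eta_n)$. There $x_{n-1}=a(1+\eta_{n-1})$ takes only the values $0$ and $2a$, so that

$$
(1+x_{n-1}^2)^{-1/2}=w-(1-w)\eta_{n-1}.
$$

Together with the values on the sets $B_k$, this gives

$$
q_n=\begin{cases}F\eta_n-a(1-w)(\eta_{n-1}+\eta_{n-1}\eta_n)&\text{on every }A_j,\\ 2a(1+m)&\text{on }B_n,\\ -2a(1/b+m)&\text{on }B_{n-1},\\ 0&\text{elsewhere.}\end{cases} \tag{3.4}
$$

*Step 2: The residuals define a symmetric matrix.* By (3.4), $q_n$ has mean zero on every $A_j$. In particular $\int q_nx_*=0$. For $n,k\ge1$ put $G_{nk}=\int q_ny_k$. Independence of the signs gives $G_{nk}=0$ for $|n-k|>1$, and

$$
\begin{aligned}
G_{nn}&=aFW_n+\tfrac12a^2(1+m)W_n+\tfrac12a^2(1/b+m)W_{n-1},\\
G_{n,n+1}&=-\tfrac12a^2(1+m)W_n,\\
G_{n+1,n}&=-a^2(1-w)W_n-\tfrac12a^2(1/b+m)W_n .
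\end{aligned}
$$

Because $1-w=\frac12(1-1/b)$, the last two numbers agree. The sets $B_k$ were included to achieve this symmetry. From $W_n\le W_{n-1}\le\mu_n/(1-\rho)$ and $F\le a$ we also get

$$
|G_{nn}|\le\frac{2a^2\mu_n}{1-\rho},\qquad|G_{n,n+1}|\le\frac{a^2\sqrt{\mu_n\mu_{n+1}}}{1-\rho}. \tag{3.5}
$$

*Step 3: The errors are uniformly independent.* Consider a finite linear combination

$$
v=\gamma_*x_*+\sum_{n\ge1}\gamma_ny_n, \tag{3.6}
$$

and put $\gamma_n=0$ for $n\le0$. For sequences we use the norm $[\gamma]=(\sum_{j\ge1}\mu_j\gamma_j^2)^{1/2}$. The mean of $v$ on $A_j$ is

$$
\bar v_j=\gamma_*t_*+\sum_n\gamma_n(t_{n-j}-t_*).
$$

Hence

$$
\bar v_{j-1}-\bar v_j=\sum_{k\in\mathbb Z}\delta_k\gamma_{j+k}\qquad(j\ge1).
$$

Since $\sum_{j\ge0}\mu_j\bar v_j^2\le\|v\|_2^2$, the sequence on the left has norm at most $2\|v\|_2$. The shifted sequence $(\gamma_{j+k})_{j\ge1}$ has norm at most $\rho^{-k/2}[\gamma]$. Here $\rho^{-k/2}\le1$ for $k<0$, and $\rho^{-k/2}\le2^{k/2}$ for $k>0$. The triangle inequality and (3.1) now give

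$$
a\,[\gamma]\le20m\,\|v\|_2 . \tag{3.7}
$$

In particular, $v$ determines the coefficients $\gamma_n$.

*Step 4: The Hilbert space.* On the functions (3.6) define the symmetric bilinear form $Q(v,\tilde v)=\sum_{n,k}G_{nk}\gamma_n\tilde\gamma_k$. By (3.5) and (3.7),

$$
|Q(v,v)|\le\frac{4a^2}{1-\rho}[\gamma]^2\le\frac{1600m^2}{3200m}\|v\|_2^2=\frac m2\|v\|_2^2 .
$$

Let $H$ be the closure of these functions in $L^2(\Omega)$, and extend $Q$ by continuity. Since $x_n=x_*+y_n$ and $\int q_nx_*=0$, we have

$$
Q(x_*,v)=0,\qquad Q(x_n,v)=\int_\Omega q_nv\qquad(v\in H,\ n\ge1). \tag{3.8}
$$

We equip $H$ with the inner product

$$
\langle v,\tilde v\rangle=m\int_\Omega v\tilde v-Q(v,\tilde v).
$$

Its norm satisfies $\frac m2\|v\|_2^2\le\|v\|^2\le\frac{3m}2\|v\|_2^2$. So $H$ is a separable Hilbert space, and the inclusion $L:H\to L^2(\Omega)$ satisfies $\|L\|^2\le2/m$.

Let $z=(F/m)\chi$. This is a multiple of $x_*$, so $z\in H$ and $\langle z,v\rangle=F\int\chi v$. By (3.3) and (3.8), for all $v\in H$ and $n\ge1$,

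$$
\langle x_n-z,v\rangle+\int_\Omega\frac{x_nv}{\sqrt{1+x_{n-1}^2}}=\int_\Omega q_nv-Q(x_n,v)=0 .
$$

Thus $u_n:=x_{n+1}$, $n\ge0$, is exactly the sequence generated by (1.2) from $u_0=x_1$. In the same way, (3.2) shows that $u_*=x_*$ is the minimizer. Finally, $\sigma\le1+a/m\le3\cdot10^4/m$.

*Step 5: The size of the error.* Put $D=a^2\omega/(m(1-\rho))$. For $j\ge n$, the mean of $y_n$ on $A_j$ has modulus at least $t_*-t_0\ge\delta_0\ge a/(10m)$. Therefore

$$
\frac12\|u_n-u_*\|^2\ge\frac m4\|y_{n+1}\|_2^2\ge\frac{\rho^{n+1}}{400}D\ge\frac{\rho^n}{800}D .
$$

On the other hand, $|y_1|\le a/m$, and $y_1$ vanishes outside a set of measure at most $2\omega/(1-\rho)$. So (2.6) gives

$$
E_0\le\left(\frac{3a^2}{4m}+\frac{2a}m\right)\frac{2\omega}{1-\rho}\le2D .
$$

The two estimates prove the lemma. □

**Theorem 3.4.** *(Optimality) There are absolute constants $c,C>0$ with the following property. For every bounded domain $\Omega\subset\mathbb R^d$ and all $\alpha,\beta>0$, $\kappa\ge1$ and $\Lambda\ge2$, there are a bounded operator $L:L^2(\Omega)\to L^2(\Omega)^d$ and $z,u_0\in L^2(\Omega)$ such that (1.3) holds and*

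$$
E_n\ge c\exp\left(-\frac{Cn}{N(\kappa,\Lambda)}\right)E_0>0\qquad\text{for all }n\ge0 .
$$

*Proof.* Let $P=\min\{\Lambda^2,\kappa^{2/3}\}\ge1$, $R=\min\{\kappa,\Lambda\}$ and $R_0=3\cdot10^8$. If $\Lambda\le\kappa^{2/3}$, then $N\le2P$; otherwise $N\le2R$. Thus $N\le2\max\{P,R\}$.

If $R\le R_0P$, then $N\le2R_0P$, and Lemma 3.1 provides the example.

If $R>R_0P$, then $N\le2R$ and $m=3\cdot10^4/R\le10^{-4}$. The problem of Lemma 3.3 satisfies (1.3) with both bounds equal to $R$. Since $1-3200m\ge e^{-6400m}$, it has the required property. □

We have not tried to optimize the constants. The slow convergence in Lemma 3.3 also occurs in finite dimensions over any prescribed number $n_0$ of steps. To see this, restrict the problem to the span of $x_*,x_1,\dots,x_{n_0+1}$, which leaves the minimizer and the first $n_0$ iterates unchanged.

The operator of Lemma 3.3 is not a difference operator. We do not decide here whether the term $\Lambda$ in (1.5) is needed for finite differences as $\beta\to0$.

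## 4. Convergence Rates for Finite Differences

Let $\Omega=(-1,1)^d$ be divided into cubes of side $h=2/J$, where $J\ge8$ is an integer. Let $H\subset L^2(\Omega)$ consist of the functions that are constant on each cube. We take $L=L_h$, where

$$
(L_hu)_i(x)=\begin{cases}\big(u(x+he_i)-u(x)\big)/h&\text{if }x+he_i\in\Omega,\\ 0&\text{otherwise.}\end{cases}
$$

**Theorem 4.1.** *(Dependence on the mesh size) Let $\alpha,\beta>0$.*

*(a) If $|z|\le Z$, then $E_n\le4e^{-n/(4N_h)}E_0$ for all $u_0\in H$ and all $n$, where*

$$
N_h=2+\left(\frac{4d\alpha}\beta\right)^{2/3}h^{-4/3}+\frac{2\sqrt d\,Z}{\beta}\,h^{-1}.
$$

*(b) If $\nu_h:=(6+\beta/\alpha)h^{4/3}<1$, then there is $z\in H$ with $|z|\le2\alpha+8\beta$ such that*

$$
\sup_{u_0\ne u_*}\frac{E_n}{E_0}\ge(1-\nu_h)^{2n}\qquad\text{for all }n .
$$

*Proof.* (a) Truncating $u$ at $\pm Z$ increases neither $|u-z|$ nor $|L_hu|$. By uniqueness of the minimizer, $|u_*|\le Z$. Since $\|L_h\|^2\le4d/h^2$, Theorem 2.5 applies with

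$$
\kappa=\max\left\{1,\frac{4d\alpha}{\beta h^2}\right\},\qquad\Lambda=1+\frac{2\sqrt d\,Z}{\beta h},
$$

and $N\le\kappa^{2/3}+\Lambda\le N_h$.

(b) We use the standard linearization at the minimizer (cf. [2, 8]). Let

$$
A(u)v=v+\alpha L_h^\star\left(\frac{L_hv}{\sqrt{|L_hu|^2+\beta^2}}\right).
$$

The iteration map $\Phi(u)=u-A(u)^{-1}\nabla f(u)$ is smooth on the finite-dimensional space $H$, and $\Phi'(u_*)=I-A(u_*)^{-1}f''(u_*)$. This derivative has an eigenvector $\psi$ with eigenvalue $1-\nu$, where

$$
\nu=\min_{v\ne0}\frac{\langle f''(u_*)v,v\rangle}{\langle A(u_*)v,v\rangle}.
$$

For $u_0=u_*+\theta\psi$ and fixed $n$, we get $E_n/E_0\to(1-\nu)^{2n}$ as $\theta\to0$. It therefore suffices to find admissible data with $\nu\le\nu_h$.

For $0\le i\le J$ put

$$
\xi_i=-1+ih,\qquad g_i=\max\{|\xi_i|,2h\},\qquad p_i=1-g_i^{4/3},\qquad\sigma_i=(1-p_i^2)^{-1/2}.
$$

Then $p_0=p_J=0$ and $2^{-1/2}g_i^{-2/3}\le\sigma_i\le g_i^{-2/3}$. Define $U_1=0$ and $U_{i+1}=U_i+\beta hp_i\sigma_i$. On the slab $\xi_{i-1}<x_1<\xi_i$ set

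$$
u_*=U_i,\qquad z=U_i+\alpha\,\frac{p_{i-1}-p_i}h .
$$

On this slab, $\sqrt{|L_hu_*|^2+\beta^2}=\beta\sigma_i$ and $L_hu_*/(\beta\sigma_i)=p_ie_1$. Hence $A(u_*)u_*=z$, so $u_*$ is the minimizer.

On the $i$-th slab we have $|x_1|\le\frac32g_i$. Consequently

$$
0\le U_i\le\beta\left(\tfrac32\right)^{2/3}\int_{-1}^1|\xi|^{-2/3}\,d\xi\le8\beta .
$$

Together with $|p_i-p_{i-1}|\le\frac43h$, this gives $|z|\le2\alpha+8\beta$.

Let $v$ be the characteristic function of a slab whose closure meets $\{x_1=0\}$. Then $L_hv$ is parallel to $e_1$, and $\|L_hv\|_2^2=2h^{-2}\|v\|^2$. It is supported on two slabs with $g_i=2h$; let $t$ be the common value of $\sigma_i$ there. With $k=2\alpha/(\beta h^2)$ we obtain

$$
\nu\le\frac{1+kt^{-3}}{1+kt^{-1}}\le\frac tk+\frac1{t^2}\le\frac\beta\alpha h^{4/3}+2(2h)^{4/3}\le\nu_h . \qquad □
$$

Fix $\alpha$, $\beta$ and $Z\ge2\alpha+8\beta$, and let $0<\varepsilon\le1/2$. By Theorem 4.1, the number of steps needed to reach $E_n\le\varepsilon E_0$, in the worst case over data with $|z|\le Z$ and over initial guesses, is of exact order $h^{-4/3}\log(1/\varepsilon)$ as $h\to0$.

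## 5. Cascadic Algorithm

We first record a stopping criterion for fixed parameters. It needs only function values and an upper bound for $N$, such as $N_h$.

**Theorem 5.1.** *(Error estimate) Under the assumptions of Theorem 2.5, for all $n\ge0$ and all integers $k\ge6N$,*

$$
\frac12\|u_{n+k}-u_*\|^2\le E_{n+k}\le f(u_n)-f(u_{n+k}).
$$

*Proof.* Monotonicity and (2.11) give $kE_{n+k}\le3NE_n$. Hence $2E_{n+k}\le E_n$, which is the second inequality. The first is (2.6). □

Now let $L\ne0$, $\alpha$ and $z$ be fixed, and let $\beta$ be small. In general both $\kappa$ and $\Lambda$ are then of order $1/\beta$. However, (2.10) involves only a bound for $\sigma/s_n$, and this quotient can be kept much smaller than $\Lambda$ by decreasing $\beta$ gradually. Such continuation is used in [3] and in the cascadic algorithm of [12]. We give an explicit schedule and bound its total cost.

Assume that $L$ is bounded into $L^\infty(\Omega)^d$, and choose $\Gamma$ with

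$$
|\Omega|\,\|Lv\|_\infty^2\le\Gamma\,\|L\|^2\|v\|^2\qquad\text{for all }v\in H. \tag{5.1}
$$

For the operator of Section 4, $\Gamma$ can be taken proportional to the number of pixels. Let $K\ge0$ be the smallest integer with $2^K\alpha\beta|\Omega|\ge\frac12\|z\|^2$. For $0\le k\le K$ put

$$
\beta_k=2^{K-k}\beta,\qquad\kappa_k=\frac{\alpha\|L\|^2}{\beta_k},\qquad N_k=2+2\kappa_k^{2/3}+\sqrt{6\Gamma\kappa_k}.
$$

The algorithm is as follows.

1. *Initialization.* Start from $u=0$.
2. *Refinement.* For $k=0,\dots,K$, perform $\lceil3N_k\rceil$ steps of (1.2) with the parameter $\beta_k$, starting from the current iterate.

**Theorem 5.2.** *(Complexity) Assume (5.1). The cascadic algorithm performs at most $7(K+1)+11N_K$ steps. After $n\ge0$ further steps with the parameter $\beta$, the iterate $u$ satisfies*

$$
\frac12\|u-u_*\|^2\le f(u)-f(u_*)\le4\alpha\beta|\Omega|\,e^{-n/N_K}.
$$

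*Proof.* Let $f_k$ be the functional (1.1) with the parameter $\beta_k$. Let $u_*^{(k)}$ be its minimizer, and put $E^{(k)}=f_k-\min f_k$. We show by induction that $E^{(k)}\le3\alpha\beta_k|\Omega|$ at the beginning of level $k$, and that $E^{(k)}\le\alpha\beta_k|\Omega|$ at its end.

At the beginning of level $0$ we have $E^{(0)}(0)\le\frac12\|z\|^2\le\alpha\beta_0|\Omega|$. For $k\ge1$ we have $0\le f_{k-1}-f_k\le\alpha\beta_k|\Omega|$, and therefore

$$
E^{(k)}\le E^{(k-1)}+\alpha\beta_k|\Omega|.
$$

Since $\beta_{k-1}=2\beta_k$, the bound at the end of level $k-1$ implies the bound at the beginning of level $k$.

By monotonicity and (2.6), every iterate $u$ computed with the parameter $\beta_k$ then satisfies $\|u-u_*^{(k)}\|^2\le6\alpha\beta_k|\Omega|$. With (5.1) this gives

$$
\frac{\sqrt{|Lu_*^{(k)}|^2+\beta_k^2}}{\sqrt{|Lu|^2+\beta_k^2}}\le1+\frac{\|L(u-u_*^{(k)})\|_\infty}{\beta_k}\le1+\sqrt{6\Gamma\kappa_k}.
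$$

Thus (2.10), whose proof did not require $\kappa\ge1$, holds with a constant of at most $N_k-1$. By Lemma 2.4, $n$ steps multiply $E^{(k)}$ by at most $4e^{-n/N_k}$. Since $4e^{-3}<1/3$, the induction is complete.

The same argument applies to the further steps with $\beta_K=\beta$ and proves the error bound. Finally, $N_k-2\le2^{-(K-k)/2}(N_K-2)$, so

$$
\sum_{k=0}^K\lceil3N_k\rceil\le7(K+1)+\frac{3(N_K-2)}{1-2^{-1/2}}\le7(K+1)+11N_K. \qquad □
$$

For fixed $\alpha$, $z$ and $L$ satisfying (5.1), we have $K=O(\log(1/\beta))$ and $N_K=O(\beta^{-2/3})$ as $\beta\to0$. Hence, for $0<\varepsilon\le1/2$, the accuracy $f(u)-f(u_*)\le\varepsilon$ is reached after $O(\beta^{-2/3}\log(1/\varepsilon))$ steps in total. The corresponding count from (1.4) is $O(\beta^{-1}\log(1/\varepsilon))$.
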